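\documentclass[11pt,reqno]{article}
\usepackage{fullpage,enumerate,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lam}{\lambda}

\begin{document}
\title{Energy and hitting times in the spherical Sherrington--Kirkpatrick model:
short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of T.~Yu. For a real $N\times N$ Wigner matrix with
finite fourth moments, spherical gradient descent from a uniform random point reaches a
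fixed overlap with the bottom eigenvector at a time between constant multiples of
$N^{2/3}$ and $N^{2/3}\log N$, with probability as close to one as desired. Apart from
edge universality, which the original proof also uses, we need one elementary Gaussian
inequality. We also remove the logarithm for i.i.d.\ entries with a finite moment of
order above four. For power iteration we prove Yu's bounds in full for the GOE, and in
part for other Wigner matrices with a random start. Finally, for Langevin dynamics with
GOE couplings and quadratic confining function, one computation with a Jacobi operator
gives the long-time energy at every temperature. This limit is continuous in the
temperature and corrects the formula stated by Yu.
\end{abstract}

\section{Introduction}\label{sec:intro}

The spherical Sherrington--Kirkpatrick (SSK) model is a spin glass whose Hamiltonian is
a random quadratic form,
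\[
H_{\bJ}(X)=X^T\bJ X,
\]
where $\bJ$ is a Wigner matrix and $X$ lies on, or is confined near, a sphere in $\R^N$.
Its ground states are extreme eigenvectors of $\bJ$. The relaxation of the model is
therefore also a question about the cost of computing an eigenvector.

Cugliandolo and Dean \cite{CD} solved the Langevin dynamics of this model. Ben Arous,
Dembo and Guionnet \cite{BDG} proved that the empirical correlation converges and that
the limit exhibits aging. Both works reduce the dynamics to a linear Volterra equation
and study its Laplace transform. Building on \cite{BDG}, Yu \cite{Yu} considered the
energy. His analysis of its long-time limit uses Bessel asymptotics and splits a
convolution into three pieces in each of three temperature regimes.

In Section \ref{sec:energy} we keep the Volterra equation, but write its solution as a
matrix element of $e^{2tA}$ for a Jacobi operator $A$. The operator is classical; its
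spectral measure is of Kesten--McKay type \cite{Kesten}. The limiting energy is then read
from the top of the spectrum of $A$, in all regimes at once (Theorem \ref{thm:limit}).
The result shows that \cite[Theorem 2.5 and Corollary 2.6]{Yu} are incorrect as stated.
Remark \ref{rem:error} locates the errors.

On the algorithmic side, Kostlan \cite{Kostlan} studied power iteration on Gaussian
matrices, and Kuczy\'nski and Wo\'zniakowski \cite{KW} studied it for a fixed matrix and
a random start. Deift and Trogdon \cite{DT} found universal halting times for sample
covariance matrices. Fyodorov, Perret and Schehr \cite{FPS} analyzed the zero-temperature
SSK dynamics on the time scale $N^{2/3}$. The main complexity result of \cite{Yu},
Theorem 3.3 there, places the time at which gradient descent finds the bottom eigenvector
between $N^{2/3}$ and $N^{2/3}\log N$, for a uniform start and finite fourth moments.

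Our main purpose is to reprove that theorem, at full strength, in
Section \ref{sec:gd}, which is independent of Section \ref{sec:energy}. Instead of
estimating the hitting time $T_\ep$ along each trajectory, we integrate out the starting
point. This bounds the distribution function of $T_\ep$ on both sides by one trace:
\begin{equation}\label{eq:key}
1-\sqrt{\kappa S(t)}\;\le\;\P(T_\ep\le t\mid\bJ)\;\le\;\frac1{\sqrt{1+\kappa S(t)}},
\qquad S(t)=\sum_{i\ge2}e^{-4t(\lam_i-\lam_1)},\quad \kappa=\frac{\ep^2}{1-\ep^2}.
\end{equation}
The theorem follows by substituting two values of $t$. The integration of the nonlinear
overlap equations in \cite{Yu}, the exchangeability lemma and the appeal to a central
limit theorem for eigenvectors are no longer needed. We retain from \cite{Yu} the use of
edge universality \cite{LY}, with $k$ eigenvalues for the lower bound and the first gap
for the upper bound. The closed form of the flow is well known \cite{CD,FPS}, and so is
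the Gaussian representation of a random start in the analysis of the power method.

Section \ref{sec:power} applies the same inequality to power iteration. We prove the
companion result \cite[Theorem 4.1]{Yu} for the GOE with any starting vector. For other
Wigner matrices we prove only a restricted version: the start is uniform, and the upper
bound needs an extra hypothesis.

\paragraph{Notation:}
The eigenvalues of $\bJ$ are $\lam_1\le\dots\le\lam_N$, with orthonormal eigenvectors
$v_1,\dots,v_N$. The semicircle law is $\mu(dx)=\frac1{2\pi}\sqrt{4-x^2}\,dx$ on
$[-2,2]$. We write $(F*G)(t)=\int_0^tF(u)G(t-u)\,du$. Random variables $Y_N\ge0$ are
\emph{bounded away from zero} if $\limsup_N\P(Y_N\le\eta)\to0$ as $\eta\downarrow0$.

\begin{defn}\label{def:wigner}
A \textbf{Wigner matrix} is a real symmetric matrix $\bJ=(Z_{ij}/\sqrt N)_{i,j\le N}$
such that the $Z_{ij}$, $i\le j$, are independent and centered, those with $i<j$ share a
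fixed law of variance one, and the $Z_{ii}$ share a fixed law of finite variance. It is
the \textbf{GOE} if the entries are Gaussian and $\E Z_{11}^2=2$.
\end{defn}

\section{Long-time energy of the Langevin dynamics}\label{sec:energy}

In this section $\bJ$ is the GOE. We state the results first, then prove the limit
$t\to\infty$, and last the limit $N\to\infty$.

\subsection{Main results}

Let $\beta>0$, and let $f'$ be nonnegative and Lipschitz on $[0,\infty)$. Consider
\begin{equation}\label{eq:sde}
dX_t=\big(\bJ-f'(K_N(t))\big)X_t\,dt+\beta^{-1/2}dW_t,\qquad
K_N(t)=\frac{\|X_t\|^2}{N},\qquad H_N(t)=\frac{X_t^T\bJ X_t}{N}.
\end{equation}
Here $W$ is a Brownian motion in $\R^N$, the coordinates of $X_0$ are i.i.d.\ with
$\E e^{\alpha|X_0^1|}<\infty$ for some $\alpha>0$, and $\bJ,W,X_0$ are independent. Put
$M(t)=\int e^{2tx}\mu(dx)$. Like \cite{Yu}, we start from the following result.

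\begin{thm}[Ben Arous, Dembo and Guionnet \cite{BDG}]\label{thm:BDG}
Almost surely, $K_N$ converges uniformly on compact intervals to a deterministic
continuous function $K$, which satisfies
\begin{equation}\label{eq:K}
RK=K(0)M+\beta^{-1}R*M,\qquad\text{where } R(t)=\exp\Big(2\int_0^tf'(K(u))\,du\Big).
\end{equation}
\end{thm}

The corresponding statement for the energy is \cite[Theorem 2.4]{Yu}.

\begin{thm}\label{thm:H}
Almost surely, $H_N$ converges uniformly on compact intervals to the function $H$ given by
\begin{equation}\label{eq:H}
2RH=K(0)M'+\beta^{-1}R*M'.
\end{equation}
\end{thm}

Differentiating \eqref{eq:K} and using $M(0)=1$ shows that \eqref{eq:H} is equivalent to
\begin{equation}\label{eq:balance}
(RK)'=R\,(2H+\beta^{-1}).
\end{equation}

\begin{thm}\label{thm:limit}
Let $K(0)=1$ and $f(x)=cx^2/2$ with $c>0$, and put $\beta_c=c/4$. Then
\[
\lim_{t\to\infty}\big(K(t),H(t)\big)=
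\begin{cases}
\Big(\dfrac1{\sqrt{2\beta(c-2\beta)}},\ \dfrac1{c-2\beta}\Big),&\beta\le\beta_c,\\[12pt]
\Big(\dfrac2c,\ \dfrac4c-\dfrac1{2\beta}\Big),&\beta\ge\beta_c.
\end{cases}
\]
\end{thm}

Dividing the two limits gives the energy per unit of squared norm.

\begin{corollary}
In the setting of Theorem \ref{thm:limit}, $H(t)/K(t)$ tends to
$\sqrt{2\beta/(c-2\beta)}$ if $\beta\le\beta_c$, and to $2-c/(4\beta)$ if
$\beta\ge\beta_c$.
\end{corollary}

\begin{remark}\label{rem:error}
According to \cite[Theorem 2.5]{Yu}, $H(t)\to0$ for $\beta\le\beta_c$. The terms called
$E_3$ and $F_3$ in the proof there are discarded as $o(1)$, but they converge to
$\frac12\int_0^\infty e^{-2su}M'(u)\,du>0$, with $s$ as in Lemma \ref{lem:jacobi} below.
For $\beta>\beta_c$ our limit equals $\frac{4\beta-c}{c\beta}+\frac1{2\beta}$. In
\cite{Yu} the first summand carries an extra factor $2^{-5/2}\pi^{-1/2}$, which comes
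from the constants in Lemmas 2.11 and 2.13 there. The true limit has no jump at $\beta_c$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:limit}}

Put $a=c/(2\beta)$. Since $R'=2cKR$, equations \eqref{eq:K} and \eqref{eq:balance} give
\begin{equation}\label{eq:volterra}
R'=2cM+4a\,R*M,\quad R(0)=1,
\qquad\quad K=\frac{R'}{2cR},\qquad H=\frac{R''}{4cR}-\frac1{2\beta}.
\end{equation}

\begin{lemma}\label{lem:jacobi}
There is a compactly supported probability measure $\rho$ such that
\[
R(t)=\int(1+2\beta x)\,e^{2tx}\rho(dx).
\]
The largest point $s$ of its support is $2$ if $a\le2$, and $a/\sqrt{a-1}$ if $a>2$.
\end{lemma}

\begin{proof}
Let $A$ be the symmetric operator on $\ell^2(\{0,1,2,\dots\})$ whose nonzero entries above
the diagonal are $A_{01}=\sqrt a$ and $A_{n,n+1}=1$ for $n\ge1$, and whose diagonal is
zero. Let $\rho$ be its spectral measure at $e_0$. Let $B$ be the compression of $A$ to
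the coordinates $n\ge1$. The numbers $\langle e_1,B^ne_1\rangle$ count Dyck paths, so they
are the moments of $\mu$, and $\langle e_1,e^{2tB}e_1\rangle=M(t)$.

Split $e^{2tA}(I+2\beta A)e_0$ into its zeroth coordinate $r(t)$ and the remainder $y(t)$.
Then
\[
r'=2\sqrt a\,y_1,\qquad y'=2By+2\sqrt a\,r\,e_1,\qquad r(0)=1,\qquad
y(0)=2\beta\sqrt a\,e_1.
\]
Duhamel's formula gives $y_1=2\beta\sqrt a\,M+2\sqrt a\,r*M$. Thus $r$ solves the linear
equation in \eqref{eq:volterra}, and $r=R$ by Gronwall's lemma. This is the stated formula.

The vector $e_0$ is cyclic, so the support of $\rho$ is the spectrum of $A$. Let $q=1$ if
$a\le2$ and $q=(a-1)^{-1/2}$ otherwise. The claimed value of $s$ is $q+q^{-1}$. The
positive sequence $\phi=(a^{-1/2},q,q^2,\dots)$ satisfies $A\phi\le(q+q^{-1})\phi$, with
equality if $a>2$. Schur's test gives $\|A\|\le q+q^{-1}$. This bound belongs to the
spectrum: if $a>2$ then $\phi\in\ell^2$ is an eigenvector, and if $a\le2$ then the
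spectrum of the compression $B$ already reaches $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $\rho_t$ be the probability measure proportional to $e^{2tx}\rho(dx)$. For $u>0$ it
gives mass at most $e^{-2tu}/\rho([s-u,s])$ to $(-\infty,s-2u]$, so it converges to the
point mass at $s$. Since $1+2\beta s>0$,
\[
\frac{R^{(j)}(t)}{R(t)}=
\frac{\int(2x)^j(1+2\beta x)\,\rho_t(dx)}{\int(1+2\beta x)\,\rho_t(dx)}
\longrightarrow(2s)^j,\qquad j=1,2.
\]
By \eqref{eq:volterra}, $K\to s/c$ and $H\to s^2/c-1/(2\beta)$. Finally $s=2$ for
$\beta\ge\beta_c$, and $s=c/\sqrt{2\beta(c-2\beta)}$ for $\beta\le\beta_c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:H}}

\begin{proof}
Fix an interval $[0,t_0]$ and put $U_p(t)=X_t^T\bJ^pX_t/N$, so that $U_0=K_N$ and
$U_1=H_N$. For $p=0,1$, It\^o's formula gives
\begin{equation}\label{eq:ito}
dU_p=\Big(2U_{p+1}-2f'(K_N)U_p+\frac{\operatorname{Tr}\bJ^p}{\beta N}\Big)dt+dV_p,
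\qquad\langle V_p\rangle_t=\frac4{\beta N}\int_0^tU_{2p}(u)\,du,
\end{equation}
where $V_p$ is a continuous local martingale started at zero. We have
$|U_p|\le\|\bJ\|^pK_N$, and $\|\bJ\|\to2$ almost surely. By Theorem \ref{thm:BDG},
$U_0,U_1,U_2$ are therefore almost surely bounded, uniformly in $N$ and $t\le t_0$. In
particular $\langle V_p\rangle_{t_0}\le N^{-1/2}$ for all large $N$. The exponential
martingale inequality
\[
\P\Big(\sup_{t\le t_0}|V_p(t)|\ge N^{-1/8},\ \langle V_p\rangle_{t_0}\le N^{-1/2}\Big)
\le2e^{-N^{1/4}/2}
\]
and the Borel--Cantelli lemma show that $V_p\to0$ uniformly, almost surely.

By \eqref{eq:ito} with $p=1$, the functions $H_N-V_1$ are uniformly bounded and uniformly
Lipschitz. Hence $(H_N)$ is relatively compact in $C[0,t_0]$. By \eqref{eq:ito} with
$p=0$, every limit point $H$ satisfies $K'=2H-2f'(K)K+\beta^{-1}$. This is
\eqref{eq:balance}, which determines $H$.
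\end{proof}

\section{Gradient descent on the sphere: the hitting time}\label{sec:gd}

Now let $\bJ$ be any Wigner matrix with
\begin{equation}\label{eq:four}
\E Z_{12}^4<\infty .
\end{equation}
Gradient descent for $H_{\bJ}$ on the unit sphere is the flow
\begin{equation}\label{eq:flow}
\dot X_t=-2\bJ X_t+2(X_t^T\bJ X_t)X_t,
\end{equation}
where $X_0$ is uniform on the unit sphere and independent of $\bJ$. For $\ep\in(0,1)$ let
\[
T_\ep=\inf\{t>0:|v_1\cdot X_t|\ge\ep\}.
\]

The only outside result needed for the main theorem is edge universality.

\begin{thm}[Lee and Yin {\cite[Theorem 1.2]{LY}}]\label{thm:edge}
Assume \eqref{eq:four}. For each fixed $k$, the vector
$N^{2/3}(\lam_1+2,\dots,\lam_k+2)$ converges in distribution to the same limit as for the
GOE. The same is true with $-\bJ$ in place of $\bJ$.
\end{thm}

The GOE limit consists of the $k$ lowest eigenvalues of the stochastic Airy operator,
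which are almost surely distinct \cite{RRV}. Thus $N^{2/3}(\lam_k-\lam_1)$ is tight for
each $k$, and $N^{2/3}(\lam_2-\lam_1)$ is bounded away from zero.

\begin{thm}[Main theorem]\label{thm:main}
Assume \eqref{eq:four}, and let $\ep,\delta\in(0,1)$. There are positive constants
$C_1=C_1(\ep,\delta)$ and $C_2=C_2(\delta)$ such that
\[
\liminf_{N\to\infty}\P\big(C_1N^{2/3}<T_\ep<C_2N^{2/3}\log N\big)>1-\delta .
\]
\end{thm}

This is \cite[Theorem 3.3]{Yu}, with the constant inside the logarithm equal to $1$. The
``$\lim$'' in that statement stands for a lower limit, which is what the proof there
bounds. In that proof, as here, $C_1$ depends on the fixed number $\ep$.

\begin{lemma}\label{lem:gauss}
Let $g_1,\dots,g_N$ be independent standard Gaussians, let $\kappa>0$ and
$w_2,\dots,w_N\ge0$, and put $S=\sum_{i\ge2}w_i$. Then
\[
1-\sqrt{\kappa S}\;\le\;\P\Big(g_1^2\ge\kappa\sum_{i\ge2}w_ig_i^2\Big)\;\le\;
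\frac1{\sqrt{1+\kappa S}} .
\]
\end{lemma}

\begin{proof}
For $x\ge0$ we have $1-\sqrt x\le\P(g_1^2\ge x)\le e^{-x/2}$. The first bound holds
because the density of $|g_1|$ is at most $1$, and the second is the usual Gaussian tail
bound. Substitute $x=\kappa\sum_{i\ge2}w_ig_i^2$ and take expectations. On the left,
$\E\sqrt x\le\sqrt{\kappa S}$. On the right,
$\E e^{-x/2}=\prod_{i\ge2}(1+\kappa w_i)^{-1/2}\le(1+\kappa S)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Differentiation shows that $X_t=e^{-2t\bJ}X_0/\|e^{-2t\bJ}X_0\|$ solves \eqref{eq:flow}.
Given $\bJ$, we may write $X_0=\sum_ig_iv_i/\|g\|$ with $g$ a standard Gaussian vector.
Then
\[
(v_1\cdot X_t)^2=\frac{g_1^2}{g_1^2+\sum_{i\ge2}w_ig_i^2},\qquad
w_i=e^{-4t(\lam_i-\lam_1)} .
\]
This is continuous and nondecreasing in $t$. So $T_\ep\le t$ exactly when
$g_1^2\ge\kappa\sum_{i\ge2}w_ig_i^2$, where $\kappa=\ep^2/(1-\ep^2)$, and
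Lemma \ref{lem:gauss} gives \eqref{eq:key}.

Choose $k$ with $(1+\kappa(k-1)/e)^{-1/2}<\delta/4$. By Theorem \ref{thm:edge}, there are
positive constants $L=L(k,\delta)$ and $\eta=\eta(\delta)$ such that, for large $N$, the
event
\[
\Omega=\big\{\lam_k-\lam_1\le LN^{-2/3},\quad \lam_2-\lam_1\ge\eta N^{-2/3}\big\}
\]
has probability at least $1-\delta/2$. Put $t_-=N^{2/3}/(4L)$ and
$t_+=N^{2/3}(\log N)/(2\eta)$. On $\Omega$,
\[
S(t_-)\ge(k-1)/e,\qquad S(t_+)\le Ne^{-2\log N}=1/N .
\]
By \eqref{eq:key}, the event $\{t_-<T_\ep\le t_+\}$ fails with probability at most
$\delta/2+\delta/4+\sqrt{\kappa/N}$. Take $C_1=1/(4L)$ and $C_2=1/\eta$.
\end{proof}

The logarithm comes only from bounding every term of $S$ by the largest one. With
slightly more moments it can be removed.

\begin{corollary}\label{cor:nolog}
Suppose that the $Z_{ij}$, $i\le j$, are i.i.d.\ and $\E|Z_{12}|^{4+\gamma}<\infty$ for
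some $\gamma>0$. Then Theorem \ref{thm:main} holds with the upper bound $C_2N^{2/3}$,
where now $C_2=C_2(\ep,\delta)$.
\end{corollary}

\begin{proof}
Under these assumptions the expected empirical spectral distribution is within
Kolmogorov distance $O(1/N)$ of $\mu$ \cite[Theorem 1.6]{GNTT}. The function
$\varphi(x)=\min\{1,e^{-N^{2/3}(x+2)}\}$ has total variation $1$, and the density of $\mu$
is at most $\sqrt{x+2}$. Hence $\E\sum_i\varphi(\lam_i)\le N\int\varphi\,d\mu+O(1)=O(1)$.
For $\tau\ge1$,
\[
S(\tau N^{2/3}/4)\le e^{-(\tau-1)N^{2/3}(\lam_2-\lam_1)}\cdot
e^{N^{2/3}|\lam_1+2|}\sum_i\varphi(\lam_i).
\]
The factor after the dot is tight, and $N^{2/3}(\lam_2-\lam_1)$ is bounded away from zero.
Take $\tau$ large and apply \eqref{eq:key}.
\end{proof}

\section{Power iteration: the hitting time}\label{sec:power}

Order the eigenvalues of $\bJ$ as $|\sigma_1|\ge\dots\ge|\sigma_N|$, and let $u_1$ be a
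unit eigenvector for $\sigma_1$. For a unit vector $q_0$, put
\[
q_n=\frac{\bJ^nq_0}{\|\bJ^nq_0\|},\qquad
T'_\ep=\inf\{n\ge1:|q_n\cdot u_1|\ge\ep\}.
\]
We ignore the event $\bJ=0$, whose probability tends to zero. The new feature is that
$\sigma_1$ and $\sigma_2$ may come from opposite edges of the spectrum. This leads to the
condition
\begin{equation}\label{eq:two}
N^{2/3}|\lam_1+\lam_N|\ \text{ is bounded away from zero.}
\end{equation}

\begin{thm}\label{thm:power}
Assume \eqref{eq:four}, let $q_0$ be uniform on the unit sphere and independent of $\bJ$,
and let $\ep,\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item There is $C_1>0$ with $\liminf_N\P(T'_\ep>C_1N^{2/3})>1-\delta$.
\item If \eqref{eq:two} holds, or if $\delta\ge\ep$, there are $C_1,C_2>0$ with
\[
\liminf_{N\to\infty}\P\big(C_1N^{2/3}<T'_\ep<C_2N^{2/3}\log N\big)>1-\delta .
\]
\item For the GOE, the conclusion of (ii) holds for all $\ep$ and $\delta$, and $q_0$ may
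be any deterministic unit vector.
\end{enumerate}
\end{thm}

Theorem 4.1 of \cite{Yu} asserts the conclusion of (ii) for all $\ep,\delta$ and a fixed
$q_0$, under fourth moments alone. We do not prove it in that generality. The argument in
\cite{Yu} treats the coordinates of $q_0$ in the eigenbasis as exchangeable and does not
address \eqref{eq:two}, so it does not establish that generality either.

For the GOE, condition \eqref{eq:two} reflects the asymptotic independence of the two
edges, discussed by Soshnikov \cite{Sosh}. Here is a direct proof by a Wegner-type
averaging argument.

\begin{lemma}\label{lem:GOE}
The GOE satisfies \eqref{eq:two}.
\end{lemma}

\begin{proof}
The GOE spectrum has the law of the spectrum of a symmetric tridiagonal matrix $G$ with
independent entries $G_{ii}\sim\mathcal N(0,2/N)$ and $G_{i,i+1}\sim\chi_{N-i}/\sqrt N$
\cite{DE}. Let $u$ be the positive unit top eigenvector of $G$. The step function
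$x\mapsto N^{1/6}u(\lceil xN^{1/3}\rceil)$ converges in distribution in $L^2(0,\infty)$;
see \cite{RRV} and \cite[Theorem 5.1]{Virag}. Given $\delta>0$, we can therefore choose
$b>0$ such that the projection $\Pi$ onto the first $\ell=\lceil bN^{1/3}\rceil$
coordinates satisfies $\P(\|\Pi u\|^2<1/2)<\delta$ for large $N$.

The average $\theta$ of the first $\ell$ diagonal entries is
$\mathcal N(0,2/(N\ell))$ and is independent of $G-\theta\Pi$. Condition on
$G-\theta\Pi$. Increasing $\theta$ by $x>0$ does not decrease $\lam_1$, and it increases
$\lam_N$ by at least $x\|\Pi u\|^2$. So the set of $\theta$ for which both
$\|\Pi u\|^2\ge1/2$ and $|\lam_1+\lam_N|\le\eta N^{-2/3}$ has diameter at most
$4\eta N^{-2/3}$. The density of $\theta$ is at most $\sqrt{N\ell}/2$. Hence
$\limsup_N\P(|\lam_1+\lam_N|\le\eta N^{-2/3})\le\delta+2\eta\sqrt b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
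Put $d_i=N^{2/3}\log|\sigma_1/\sigma_i|$. As in Section \ref{sec:gd}, $T'_\ep\le n$
exactly when $g_1^2\ge\kappa\sum_{i\ge2}w_ig_i^2$, now with
$w_i=|\sigma_i/\sigma_1|^{2n}=\exp(-2nd_iN^{-2/3})$. Theorem \ref{thm:edge}, applied at
each edge, shows that $N^{2/3}(|\sigma_k|-2)$ is tight for every $k$. Hence so is $d_k$.

(i) On $\{d_k\le L\}$, the choice $n=\lfloor N^{2/3}/(2L)\rfloor$ gives $S\ge(k-1)/e$.
Take $k$ large, then $L$ large, and apply Lemma \ref{lem:gauss}.

(ii) Let $\Delta=\min\{\lam_2-\lam_1,\lam_N-\lam_{N-1}\}$. Two of
$\sigma_1,\sigma_2,\sigma_3$ come from the same edge. So, with probability tending to one,
\[
|\sigma_1|-|\sigma_3|\ge\Delta,\qquad
|\sigma_1|-|\sigma_2|\ge\min\{\Delta,|\lam_1+\lam_N|\}.
\]
Thus $d_3$ is bounded away from zero, and under \eqref{eq:two} so is $d_2$. Take
$n=\lceil\eta^{-1}N^{2/3}\log N\rceil$. On $\{d_2\ge\eta\}$ we have $S\le1/N$, so
$\P(T'_\ep>n\mid\bJ)\le\sqrt{\kappa/N}$. On $\{d_3\ge\eta\}$ we have $w_2\le1$ and
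$\sum_{i\ge3}w_i\le1/N$. Since the density of $|g_1|$ is at most $1$, on this event
\[
\P(T'_\ep>n\mid\bJ)\le\P(g_1^2<\kappa g_2^2)+\sqrt{\kappa/N}
=\frac2\pi\arcsin\ep+\sqrt{\kappa/N},
\]
and $\frac2\pi\arcsin\ep<\ep$. In either case, choose $\eta$ small and use (i) with a
sufficiently small error probability.

(iii) By orthogonal invariance of the GOE, $T'_\ep$ has the same law for a deterministic
unit vector $q_0$ as for a uniform one. Apply (ii) and Lemma \ref{lem:GOE}.
\end{proof}

\end{document}
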